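# Optimal Online Forgery and Suppression of Ratings under an Unknown User Profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user of a recommendation system can disguise their interests by submitting false ratings and withholding genuine ones. Parra-Arnau, Rebollo-Monedero and Forné found the optimal way of doing so when the user's profile is known in advance and the attacker sees only a histogram. We remove both assumptions. Ratings arrive as a Poisson stream of unknown intensities, each is released or suppressed on arrival, and privacy risk is a Kullback-Leibler divergence between laws of entire time-stamped streams.

We show that a single mechanism attains their trade-off for all profiles, and we find in closed form the price of not knowing the profile. If $\sigma$ ratings may be suppressed per unit of time, and the categories subject to suppression have total intensity $Q$, the optimal excess risk up to time $T$ is asymptotically $\frac12\big(\sqrt{Q/(Q-\sigma)}-1\big)^2\ln T$. No causal mechanism improves on this coefficient outside a null set of profiles. The excess is bounded for pure forgery and in the interior of the critical-privacy region. We also determine exactly, at every finite horizon, the least perturbation that makes the released stream a prescribed population stream for every profile.

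**Index Terms.** Information privacy, Kullback-Leibler divergence, data perturbation, recommendation systems, point processes, universal redundancy.

## I. Introduction

Recommendation systems learn what their users like from the items those users rate. The same record can disclose much more than taste, and removing names from it offers little protection [1]. A user who does not trust the recommender must therefore alter the record before it leaves their device.

Parra-Arnau, Rebollo-Monedero and Forné [2] studied two such alterations, the *forgery* and the *suppression* of ratings. They described a user by a distribution over categories, and measured privacy risk by the Kullback-Leibler (KL) divergence of the perturbed distribution from the population's. Their main theorem [2, Theorem 3] gives the optimal perturbation for any forgery and suppression rates. It also identifies the *critical-privacy region*, where the risk is zero.

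That theorem takes the user's profile as an input. In practice the profile emerges from the very ratings that have to be protected, and a released rating cannot be taken back. The user can estimate the profile along the way, but the estimation errors then leave a trace in the released stream. This raises two questions. Is the trade-off of [2] still attainable, and how much additional risk is unavoidable?

### A. Contribution and Plan of this Paper

We answer both questions for Poisson streams of ratings. Our mechanism knows only the population's distribution and the amounts of forgery and suppression allowed per unit of time. It does not know the user's profile, their level of activity or the horizon $T$. For every user, the risk of its whole output up to time $T$ is at most
$$T\,\mathcal R+C\ln T+O(1).$$
Here $\mathcal R$ is the optimum of [2, Theorem 3], expressed per unit of time, and $C$ is an explicit coefficient that does not involve the number of categories. A converse shows that $C$ is optimal for almost every user. The theorem of [2] thus becomes the first term of a sharp two-term expansion, valid with less knowledge on the user's side and against a stronger attacker.

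Sec. II discusses earlier work, and Sec. III sets up the model. Sec. IV proves the main result, Theorem 5, and follows it with an exact finite-horizon result for the critical-privacy region, some special cases and a numerical example. Sec. V concludes.

## II. State of the Art

The optimization in [2] unifies earlier solutions for pure forgery [3] and pure suppression [4]. A related approach was later applied to location traces [5].

The optimal profile of [2] clips a likelihood ratio from above and below, a structure that goes back to Huber's robust test [6]. Gour [7] recently showed that clipping minimizes, over a total-variation ball, every divergence obeying the data-processing inequality. When the forgery and suppression rates are equal, this extends [2, Theorem 3] to all such divergences. The distribution being perturbed is still assumed known.

Unknown sources appear in universal simulation [8] and in sample amplification [9], where one batch of samples is turned into another. Closer to suppression, Jiang, Austern, Dobriban and Klusowski [10] select outputs of a generator with an unknown attribute distribution so that the selection follows a target law, exactly or approximately. In these problems the data may be pooled before the output is chosen. Ours requires an irrevocable decision at each arrival, and the converse below rests on that requirement. To our knowledge, the resulting excess risk has not been determined before.

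Several of our tools are borrowed. Conditioning on a count that includes the current observation is the principle behind conformal prediction [11], and is related to Basu's theorem [12]. We verify it by the intertwining argument of Rogers and Pitman [13]. Sufficient statistics are rescaled in [9], and Poisson counts are smoothed by uniform noise in [14]. The passage from an averaged lower bound to one valid almost everywhere follows the strong converses of universal coding [15], [16].

## III. Privacy Protection via Online Forgery and Suppression

In this section we describe the user and the attacker, and then define the quantities that enter the trade-off.

Logarithms are natural and $x_+=\max\{x,0\}$. For a nonnegative vector $w$ we write $w(A)=\sum_{k\in A}w_k$, and $|w|$ for the sum of all its components. The divergence between Poisson laws of means $x$ and $y$ is
$$\varphi(x,y)=x\ln\frac xy-x+y .$$
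It increases when either argument moves away from the other, and it satisfies
$$\frac{(x-y)^2}{2\max\{x,y\}}\le\varphi(x,y)\le\frac{(x-y)^2}{2\min\{x,y\}},\qquad \varphi(x,y)\le\frac{(x-y)^2}{y}.\tag{1}$$

### A. User and Mechanism Model

Fix a population distribution $p$ on $n$ categories, with all $p_k>0$, and two *allowances* $\rho,\sigma\ge0$. The genuine ratings form a stream $X=(X_1,\dots,X_n)$ of independent Poisson processes, with intensity vector in
$$\mathcal Q=\{q\in(0,\infty)^n:\ |q|>\sigma\}.$$
The user's *activity* is $|q|$ and their *profile* is $q/|q|$. We write $X_k(T)$ for the number of ratings in category $k$ up to time $T$, and likewise for other streams.

A *mechanism* is a measurable rule that uses $X$ and an independent random seed to produce a substream $S$ of suppressed ratings and a stream $F$ of forged ones. It is causal: for every $T$, the restrictions of $S$ and $F$ to $[0,T]$ depend only on the seed and on $X$ in $[0,T]$. The released stream is $Y=X-S+F$.

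A mechanism is *universal* if the rule does not depend on $q$. It is *admissible* if, for every $q\in\mathcal Q$, the overhead
$$\Delta_T=\big(\mathrm E|F(T)|-\rho T\big)_++\big(\mathrm E|S(T)|-\sigma T\big)_+$$
is bounded in $T$. The forgery and suppression rates of [2] are $\rho/|q|$ and $\sigma/|q|$, so the two notations agree when $|q|=1$.

### B. Adversary Model and Measure of Privacy

The attacker sees the time and category of every released rating. Let $P_q^T$ be the law of $Y$ on $[0,T]$, and let $\Pi_w^T$ be the law of a Poisson stream with intensities $w$. The *privacy risk up to time $T$* is
$$\mathcal R_T(q)=\inf_{c>0}\mathrm D\big(P_q^T\,\big\|\,\Pi_{cp}^T\big).$$
The infimum reflects that, as in [2], we protect the user's interests and not their volume of activity. Since $P^T_q$ is the true law of the output, any temporal pattern created by the mechanism counts towards the risk.

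Suppose a stream of law $P$ on $[0,T]$ has expected counts $Ty$. For positive vectors $w,w'$, the Poisson likelihood ratio gives
$$\mathrm D(P\|\Pi^T_{w'})=\mathrm D(P\|\Pi^T_w)+T\Big(\sum_k y_k\ln\frac{w_k}{w'_k}-|w|+|w'|\Big).\tag{2}$$

### C. Formulation of the Trade-Off

For any nonnegative $q$, define the *forgery level* and the *suppression level*
$$a=\min_{A\ne\emptyset}\frac{q(A)+\rho}{p(A)},\qquad b=\max_{A\neq\emptyset}\frac{(q(A)-\sigma)_+}{p(A)}.$$
We have $a\ge\min_k q_k/p_k$, with equality if $\rho=0$, and $b\le\max_kq_k/p_k$, with equality if $\sigma=0$. For $q\in\mathcal Q$ both levels are positive, and
$$\sum_k(ap_k-q_k)_+=\rho,\qquad\sum_k(q_k-bp_k)_+=\sigma.\tag{3}$$

We associate with each $q\in\mathcal Q$ a *target* $z$. If $a\le b$, let $L=\{k:q_k<ap_k\}$ and $H=\{k:q_k>bp_k\}$, let $M$ be the set of remaining categories, and put
$$z_k=ap_k\ \ (k\in L),\qquad z_k=q_k\ \ (k\in M),\qquad z_k=bp_k\ \ (k\in H).$$
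Writing $Q=q(H)$, we obtain $z(L)=q(L)+\rho$ and $z(H)=Q-\sigma$. If $a>b$, put $z=c^*p$, where $c^*$ is the first element of $(b,a)$ in a fixed enumeration of the rationals. In both cases (3) yields
$$\sum_k(z_k-q_k)_+\le\rho,\qquad\sum_k(q_k-z_k)_+\le\sigma.\tag{4}$$
When $a>b$, each inequality is strict if its allowance is positive.

In this notation, [2, Theorem 3] says that $z/|z|$ is the optimal apparent profile, and that the critical-privacy region is given by $a\ge b$. The corresponding risk per unit of time is
$$\mathcal R(q)=|z|\;\mathrm D\Big(\frac z{|z|}\,\Big\|\,p\Big).$$
Our object of study is the excess $\mathcal R_T(q)-T\mathcal R(q)$. It will be governed by
$$C(q)=\begin{cases}\dfrac12\left(\sqrt{\dfrac{Q}{Q-\sigma}}-1\right)^{2},& a\le b\text{ and }\sigma>0,\\[2mm]0,&\text{otherwise.}\end{cases}$$

## IV. Optimal Online Forgery and Suppression of Ratings

This section contains the theoretical analysis. We first relate the excess risk to
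$$D_T(q)=\mathrm D(P_q^T\,\|\,\Pi_z^T),$$
which measures how well a mechanism imitates a Poisson stream with the target intensities. We then determine how small $D_T$ can be. Unless stated otherwise, constants in $O(\cdot)$ may depend on $q,p,\rho,\sigma$.

### A. The Informed Benchmark

Our first result shows that $T\mathcal R(q)$ is the right benchmark for whole streams.

**Proposition 1 (Informed Benchmark).**

(i) A mechanism that knows $q$ can attain $\mathcal R_T(q)=T\mathcal R(q)$ and $\Delta_T=0$ for all $T$.

(ii) If $a<b$, there is $\eta=\eta(q)>0$ such that every mechanism, universal or not, satisfies
$$\mathcal R_T(q)\ge T\mathcal R(q)+\min\{D_T(q),\eta T\}-\Delta_T\ln\frac ba .$$

*Proof:* For (i), forge ratings at the Poisson rates $(z_k-q_k)_+$, and keep each genuine rating independently with probability $\min\{1,z_k/q_k\}$. The output has law $\Pi^T_z$, so (2) and (4) give the claim.

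For (ii), we may assume that $\Delta_T$ is finite. Put $y=\mathrm EY(T)/T$ and
$$u_1=\rho-\frac{\mathrm E|F(T)|-\Delta_T}{T},\qquad u_2=\sigma-\frac{\mathrm E|S(T)|-\Delta_T}T .$$
Then $u_1,u_2\ge0$ and $u_2-u_1=|y|-|z|$.

Let $c\in[a,b]$. The numbers $g_k=\ln\frac{z_k}{cp_k}$ lie between $\ln\frac ac$ and $\ln\frac bc$, and take these two values on $L$ and $H$, respectively. Hence
$$\sum_ky_kg_k\ge\sum_kz_kg_k+u_1\ln\frac ca+u_2\ln\frac bc-\frac{\Delta_T}T\ln\frac ba.\tag{5}$$

Suppose first that $|y|\in[a,b]$. By (2), the infimum defining $\mathcal R_T$ is attained at $c=|y|$. For this $c$, (2) and (5) give
$$\mathcal R_T\ge D_T+T\sum_k\varphi(z_k,cp_k)-\Delta_T\ln\frac ba,$$
and the sum equals $\mathcal R+\varphi(|z|,c)\ge\mathcal R$.

Suppose now that $|y|\notin[a,b]$. The ratios $z_k/p_k$ attain both $a$ and $b$, so $a<|z|<b$. Define $g_k$ with $c=|z|$, so that $\sum_k z_kg_k=\mathcal R$. Applying (2) with $w=|y|z/|z|$ gives $\mathcal R_T\ge T\sum_ky_kg_k$, a bound that is trivial if $y=0$. Since $u_1+u_2\ge\big||y|-|z|\big|$, inequality (5) proves the claim with
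$$\eta=\min\Big\{\ln\frac{|z|}a,\ \ln\frac b{|z|}\Big\}\,\min\{|z|-a,\ b-|z|\}.\qquad\blacksquare$$

### B. Closed-Form Solution

The main theorem rests on three lemmas. The first concerns a single category. It shows that a stream of unknown intensity can be edited into an exactly prescribed process, while its count remains independent of the output. The count can then serve later as randomness that the attacker has not seen.

**Lemma 2 (Decoupling).** Let $X$ be a Poisson process of intensity $x$ on $(0,\ell]$. Let $B$ be an independent Poisson variable of mean $xw$, where $w\ge0$. Put
$$G(u)=B+X(u),\qquad\hat x_u=\frac{G(u)}{w+u}.$$
Let $\lambda(u,m)\geq 0$ be bounded, and continuous in $u$, and write $\lambda_u=\lambda(u,Y(u-))$. Form $Y$ by releasing a genuine rating that arrives at time $u$ with probability $\min\{1,\lambda_u/\hat x_u\}$, and by forging ratings at rate $(\lambda_u-\hat x_{u-})_+$. Then:

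(i) $Y$ is a Markov birth process with rates $\lambda(u,m)$, and its path on $[0,u]$ is independent of $G(u)$.

(ii) The expected rates of forgery and suppression at time $u$ are $\mathrm E(\lambda_u-\hat x_u)_+$ and $\mathrm E(\hat x_u-\lambda_u)_+$.

*Proof:* The pair $(G,Y)$ is a Markov chain with bounded rates. We check that its forward equation preserves a product form.

Let $\pi_u$ be the Poisson law of mean $x(w+u)$. Then
$$x\,\pi_u(g-1)=\frac g{w+u}\,\pi_u(g).\tag{6}$$
At time $u$, let $\kappa(g,m)$ be the probability of releasing an arrival that brings $G$ to $g$ while $Y=m$. Let $f(g,m)$ be the forgery rate in state $(g,m)$. From (6) and the identity $\min\{\hat x,\lambda\}+(\lambda-\hat x)_+=\lambda$, we get
$$x\pi_u(g-1)\kappa(g,m)+\pi_u(g)f(g,m)=\pi_u(g)\lambda(u,m).\tag{7}$$

The forward equation for the law $P_u$ of $(G(u),Y(u))$ is
$$\begin{aligned}\partial_uP_u(g,m)={}&x\,(1-\kappa(g,m))P_u(g-1,m)+x\,\kappa(g,m-1)P_u(g-1,m-1)\\&+f(g,m-1)P_u(g,m-1)-(x+f(g,m))P_u(g,m).\end{aligned}$$
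For $P_u(g,m)=\pi_u(g)\nu_u(m)$, identity (7) turns the right-hand side into
$$\nu_u(m)\,\partial_u\pi_u(g)+\pi_u(g)\big[\lambda(u,m-1)\nu_u(m-1)-\lambda(u,m)\nu_u(m)\big].$$
Thus the product solves the equation whenever $\nu_u$ solves the forward equation of the birth process. Solutions are unique because the rates are bounded. Consequently, if the chain has law $\pi_{u_0}\otimes\delta_m$ at time $u_0$, its law at time $u>u_0$ is the product of $\pi_u$ and the transition law of the birth process from $m$.

Now take times $u_1<\dots<u_i$. By the Markov property and induction on $i$, the vector $(Y(u_1),\dots,Y(u_i))$ is distributed as under the birth process, and conditionally on it $G(u_i)$ has law $\pi_{u_i}$. This proves (i).

In (ii), the forgery rate is immediate. By (i) and (6), the suppression rate is
$$\sum_{g,m}x\pi_u(g-1)\nu_u(m)(1-\kappa(g,m))=\mathrm E(\hat x_u-\lambda_u)_+.\qquad\blacksquare$$

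The second lemma bounds the cost of turning one Poisson count into another by an affine map.

**Lemma 3 (Rescaled Counts).** Let $N$ be Poisson of mean $\nu$, and let $U,U'$ be uniform on $(0,1)$, all three independent. Put
$$W=v+\gamma\big(N-\nu+U-\tfrac12\big)+U',\qquad K=\lfloor W\rfloor_+ .$$
Suppose that $\gamma$ and $\nu/\mu$ lie in $[1/\Lambda,\Lambda]$ and that $|v-\mu|\le\Lambda\sqrt\mu$. Let $\chi=\gamma^2\nu/\mu$. Then, as $\mu\to\infty$,
$$\mathrm D\big(K\,\|\,\mathrm{Poisson}(\mu)\big)\le\frac{(v-\mu)^2}{2\mu}+\frac{\chi-1-\ln\chi}2+O(\mu^{-1/2}),$$
with a constant depending only on $\Lambda$.

*Proof:* We bound the cross-entropy from above and the entropy from below. Both bounds use the following estimate. For $\mu\ge1$, an integer $m\ge0$ and $y=(m-\mu)/\sqrt\mu$,
$$-\ln\frac{e^{-\mu}\mu^m}{m!}=\frac12\ln(2\pi\mu)+\frac{y^2}2+O\Big(\frac{1+|y|^3}{\sqrt\mu}\Big),\tag{8}$$
with an absolute constant.

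To verify (8), write its left side as $\varphi(m,\mu)+(\ln m!-m\ln m+m)$. The first term differs from $y^2/2$ by at most $|y|^3/\sqrt\mu$, since $|\varphi(1+u,1)-u^2/2|\le|u|^3$ for $u\ge-1$. If $m\ge\mu/2$, Stirling's formula shows that the second term is $\frac12\ln(2\pi\mu)+O(|y|/\sqrt\mu+1/\mu)$. If $m<\mu/2$, the second term differs from $\frac12\ln(2\pi\mu)$ by $O(1+\ln\mu)$, while $|y|^3/\sqrt\mu\ge\mu/8$.

Let $K^\circ=\lfloor W\rfloor$. Given $N$ and $U$, it has mean $W-U'$ and variance at most $1/4$. Hence
$$\mathrm E(K^\circ-\mu)^2=(v-\mu)^2+\gamma^2\nu+O(1).$$
Also $\mathrm E|K^\circ-\mu|^6=O(\mu^3)$ and $|K-\mu|\le|K^\circ-\mu|$. By (8), the cross-entropy of $K$ against the Poisson law is at most
$$\frac12\ln(2\pi\mu)+\frac{(v-\mu)^2}{2\mu}+\frac\chi2+O(\mu^{-1/2}).\tag{9}$$

Write $\operatorname{Ent}$ for Shannon entropy and $h$ for differential entropy. A density on a unit interval has nonpositive entropy, and adding independent noise does not decrease $h$. Therefore
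$$\operatorname{Ent}(K^\circ)\ge h(W)\ge h(\gamma(N+U))=\operatorname{Ent}(N)+\ln\gamma .$$
By (8), $\operatorname{Ent}(N)=\frac12\ln(2\pi e\nu)+O(\mu^{-1/2})$.

Finally, $K^\circ$ is determined by $K$ and the nonnegative integer $K-K^\circ$. The latter is at most $|K^\circ-\mu|^6/\mu^5$, so its mean is $O(\mu^{-2})$. Comparison with a geometric law shows that its entropy is $O(\mu^{-1})$. Thus
$$\operatorname{Ent}(K)\ge\tfrac12\ln(2\pi e\gamma^2\nu)-O(\mu^{-1/2}).$$
Subtracting this from (9) proves the lemma. $\blacksquare$

The third lemma is the core of the converse. It uses the entropy form of Girsanov's theorem for point processes [17], [18], which we state first.

Let $\theta$ be a random variable and $Y$ a stream on $[0,T]$. Let $w(\theta)$ be bounded and bounded away from zero, and suppose that $\mathrm E\,\mathrm D(P_{Y|\theta}\|\Pi^T_{w(\theta)})$ is finite. Then $Y$ has a predictable intensity $\lambda$ given $\theta$ and its own past, and a predictable intensity $\bar\lambda$ given its own past alone. Moreover,
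$$\mathrm E\,\mathrm D(P_{Y|\theta}\|\Pi^T_{w(\theta)})=\mathrm E\!\int_0^T\!\sum_k\varphi(\lambda_k,w_k(\theta))\,du,\qquad \mathrm I(\theta;Y)=\mathrm E\!\int_0^T\!\sum_k\varphi(\lambda_k,\bar\lambda_k)\,du.\tag{10}$$
The second identity follows by applying the first with $w\equiv1$, with and without $\theta$, and subtracting, because $\bar\lambda$ is the conditional mean of $\lambda$ given the past of $Y$.

**Lemma 4 (Causal Imitation).** Let $q^\theta\in\mathcal Q$ and $z^\theta$ be affine functions of $\theta$ in a bounded interval, with slopes $v\ne0$ and $v'$. Suppose that their components stay within a factor $\Lambda>1$ of those of fixed positive vectors $q^\circ$ and $z^\circ$, respectively. Define $\omega\geq0$ by
$$\omega^2=\frac{\sum_k (v'_k)^2/z_k^\circ}{\sum_kv_k^2/q^\circ_k}.$$
Then every universal mechanism satisfies, for almost every $\theta$,
$$\liminf_{T\to\infty}\frac{\mathrm D\big(P^T_{q^\theta}\,\|\,\Pi^T_{z^\theta}\big)}{\ln T}\ge\frac12\Big(\frac\omega\Lambda-1\Big)_+^2 .$$

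*Proof:* We first bound the average of the divergence over an arbitrary set of parameters, and then show that the exceptional sets are small. Denote the divergence by $D_T(\theta)$ and the right-hand side by $\Gamma$. We may assume that $\Gamma>0$.

Let $\theta$ be uniform on a set $A$ of Lebesgue measure $\operatorname{vol}A>0$, and suppose that $\bar D=\mathrm ED_T(\theta)$ is finite. Let $I$ be the mutual information between $\theta$ and $X$ on $[0,T]$. For vector processes define
$$\|\xi\|^2=\mathrm E\int_0^T\sum_k\frac{\xi_k(u)^2}{2z_k^\circ}\,du,$$
and let $[\xi]$ be obtained by clipping each $\xi_k$ to $[z_k^\circ/\Lambda,\Lambda z_k^\circ]$. Clipping both arguments does not increase $\varphi$. Hence (1), (10) and data processing give
$$\|[\lambda]-z^\theta\|^2\le\Lambda\bar D,\qquad\|[\lambda]-[\bar\lambda]\|^2\le\Lambda\,\mathrm I(\theta;Y)\le\Lambda I.\tag{11}$$

Let $\bar\theta_u$ be the conditional mean of $\theta$ given $X$ on $[0,u)$. The intensity of $X$ given its own past is $q^{\bar\theta_u}$. Applying (10) to $X$ and using (1),
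$$I\le\frac\Lambda2\sum_k\frac{v_k^2}{q_k^\circ}\int_0^T\mathrm E(\theta-\bar\theta_u)^2\,du .$$
By causality and universality, $\bar\lambda(u)$ is a function of the seed and of $X$ on $[0,u)$. Among such functions, the conditional mean $z^{\bar\theta_u}$ is the best mean-square estimate of $z^\theta$. Consequently,
$$\|z^\theta-[\bar\lambda]\|^2\ge\frac12\sum_k\frac{(v'_k)^2}{z_k^\circ}\int_0^T\mathrm E(\theta-\bar\theta_u)^2\,du\ge\frac{\omega^2I}\Lambda.\tag{12}$$
The triangle inequality, with (11) and (12), gives $\omega\sqrt{I/\Lambda}\le\sqrt{\Lambda\bar D}+\sqrt{\Lambda I}$. That is, $\bar D\ge2\Gamma I$.

Choose $k$ with $v_k\ne0$. An affine function of $X_k(T)/T$ estimates $\theta$ with mean-square error $O(1/T)$, uniformly in $\theta$. Since the Gaussian law maximizes entropy for a given variance,
$$I\ge\ln\operatorname{vol}A+\tfrac12\ln T-c_1,$$
where $c_1$ depends on neither $A$ nor $T$.

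Now fix $\delta\in(0,1)$ and take $A=\{\theta:D_T(\theta)\le(1-\delta)\Gamma\ln T\}$. The last two bounds imply $\operatorname{vol}A\le e^{c_1}T^{-\delta/2}$. By the Borel-Cantelli lemma, almost every $\theta$ lies in only finitely many of these sets for $T=2,4,8,\dots$ Since $D_T(\theta)$ is nondecreasing in $T$, the lower limit is at least $(1-\delta)\Gamma$ almost everywhere. Let $\delta\downarrow0$ along a sequence. $\blacksquare$

We can now describe the mechanism. It works in blocks, and uses the hidden counts of one block to decide how many ratings to release in the next.

**Blocks.** For $j\ge1$ put
$$e_j=j^4,\qquad w_j=j^3,\qquad\ell_j=e_j+w_{j+1},\qquad d_j=\ell_j+w_j.$$
Block $j$ has length $\ell_j$. Within it, each category is either *idle*, and passed on unchanged, or *active*, with an integer *quota* $K_{j,k}$.

Category $k$ enters the block with a *reserve* count $B_{j,k}$ of exposure $w_{j,k}$. If it was active in block $j-1$, then $w_{j,k}=w_j$. Otherwise $w_{j,k}=B_{j,k}=0$. An active category is edited as in Lemma 2, with $B=B_{j,k}$, $w=w_{j,k}$ and
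$$\lambda(u,m)=\frac{(K_{j,k}-m)_+}{d_j-u}.$$
These are the rates of the process that counts $K_{j,k}$ independent uniform points of $[0,d_j]$. Only the part in $[0,\ell_j]$ is used.

At the end of the block, the reserve and the genuine arrivals of category $k$ are pooled. Each unit of the pool is assigned independently to one of three destinations:

- the *sample* $N_{j,k}$, with probability $e_j/(w_{j,k}+\ell_j)$;
- the next reserve $B_{j+1,k}$, with probability $w_{j+1}/(w_{j,k}+\ell_j)$ if $k$ is active and zero otherwise;
- neither, with the remaining probability.

This is internal bookkeeping and alters no rating.

**Quotas.** In blocks 1 to 3 all categories are idle. For $j\ge4$, abbreviate $d=d_j$, $e=e_{j-1}$, $N=N_{j-1}$ and $\tau=e_1+\dots+e_{j-3}$. Form two estimates of $q$ from disjoint data,
$$\tilde q=\frac{N_{j-2}}{e_{j-2}},\qquad\hat q=\frac{N_1+\dots+N_{j-3}}{\tau},$$
and let $\tilde a,\tilde b$ be the levels of $\tilde q$. All auxiliary random variables below are drawn afresh.

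(a) If the interval $(\tilde b+1/j,\ \tilde a-1/j)$ is nonempty, let $c$ be its first rational. All categories are active, with independent Poisson quotas of means $cp_kd$.

(b) Otherwise, the active categories are those in the disjoint sets
$$\tilde L=\{k:\tilde q_k/p_k<\tilde a-1/j\},\qquad\tilde H=\{k:\tilde q_k/p_k>\tilde b+1/j\}.$$
Each of these sets, if nonempty, receives a total quota, which is split multinomially in proportion to the $p_k$. With $U,U'$ uniform on $(0,1)$, the totals are
$$K_{\rm low}=N(\tilde L)+\mathrm{Poisson}\big(\rho d+(d-e)\hat q(\tilde L)\big),$$
$$K_{\rm high}=\Big\lfloor d\big(\hat q(\tilde H)-\sigma\big)+\gamma\big(N(\tilde H)-e\hat q(\tilde H)+U-\tfrac12\big)+U'\Big\rfloor_+,$$
where
$$\gamma=\sqrt{\frac de\Big(1-\frac\sigma{\tilde q(\tilde H)}\Big)_+}.$$

**Theorem 5.**

(i) The mechanism above is universal and admissible. For every $q\in\mathcal Q$, as $T\to\infty$,
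$$\mathcal R_T(q)\le T\,\mathcal R(q)+C(q)\ln T+O(1).$$

(ii) Every admissible universal mechanism satisfies, for Lebesgue-almost every $q\in\mathcal Q$,
$$\liminf_{T\to\infty}\frac{\mathcal R_T(q)-T\,\mathcal R(q)}{\ln T}\ge C(q).$$

*Proof:* The mechanism is causal and universal by construction. We prove the rest of (i) in four steps, dealing with independence, the quotas, the allowances and the divergence. The fifth step proves (ii).

A sequence is *negligible* if it is $O(j^{-m})$ for every $m$. A sequence of random variables is $O_*(j^\alpha)$ if its $L^m$ norm is $O(j^\alpha)$ for every finite $m$. We use three standard facts:

- A Poisson variable of mean $\mu\ge1$, or a binomial one with $\mu$ trials, deviates from its mean by $O(\sqrt\mu)$ in each $L^m$.
- For $\alpha<0$, an $O_*(j^\alpha)$ variable exceeds a fixed positive constant with negligible probability.
- For any $\alpha$, an $O_*(j^\alpha)$ variable has negligible expectation on events of negligible probability.

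*Step 1: Independence.* Let $\mathcal H_j$ be generated by $N_1,\dots,N_{j-1}$ and by the quotas and released ratings of blocks $1,\dots,j$. Let $\mathcal H_j^-$ be defined in the same way, but without the released ratings of block $j$. We claim the following.

> Given $\mathcal H_j$, the pairs $(N_{j,k},B_{j+1,k})$ are independent across $k$. If $k$ is active in block $j$, the two entries of its pair are independent Poisson variables, of means $q_ke_j$ and $q_kw_{j+1}$.

We argue by induction. The quotas of block $j$ are functions of $N_1,\dots,N_{j-1}$ and fresh randomness. The claim for $j-1$ therefore implies that, given $\mathcal H_j^-$, the reserves $B_{j,k}$ are independent Poisson variables of means $q_kw_{j,k}$. For $j=1$ this is trivial.

Given $\mathcal H_j^-$, the categories then evolve independently during block $j$, and the pool of category $k$ is Poisson of mean $q_k(w_{j,k}+\ell_j)$. If $k$ is active, Lemma 2 makes the pool independent of the released ratings. Poisson splitting proves the claim.

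The argument has two further consequences. First, all the $N_{j,k}$ are independent Poisson variables of means $q_ke_j$. In particular $N$, $\tilde q$ and $\hat q$ are independent. Second, given $\mathcal H^-_j$, the outputs of the categories in block $j$ are independent. An idle category releases a Poisson process of intensity $q_k$, and an active one releases those of $K_{j,k}$ uniform points of $[0,d_j]$ that fall in $[0,\ell_j]$.

*Step 2: The quotas.* We have
$$d=j^4+O(j^3),\qquad d-e=O(j^3),\qquad d/\tau=5/j+O(j^{-2}).$$
Also $\tilde q-q=O_*(j^{-2})$ and $\hat q-q=O_*(j^{-5/2})$. All quotas are $O_*(j^4)$, because $\gamma$ is bounded and $c\le|\tilde q|+\rho$.

The event
$$A_j=\Big\{\max_k|\tilde q_k-q_k|/p_k\le\tfrac1{3j}\Big\}$$
fails with negligible probability. On $A_j$, each of $\tilde a$, $\tilde b$ and $\tilde q_k/p_k$ is within $1/(3j)$ of its true value. For all large $j$, the following therefore holds on $A_j$.

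- If $a>b$, the interval in rule (a) is contained in $(b,a)$ and contains $c^*$. So rule (a) applies, with $c=c^*$.
- If $a\le b$, the interval is empty and rule (b) applies. The margin $1/j$ ensures that $\tilde L\subset L$ and $\tilde H\subset H$. The strict inequalities defining $L$ and $H$ give the reverse inclusions.

We next show that every category $k$ that is active on $A_j$ satisfies
$$(K_{j,k}-z_kd)1_{A_j}=O_*(j^2),\qquad\mathrm E\big[(K_{j,k}-z_kd)1_{A_j}\big]\ \text{is negligible}.\tag{13}$$
Under rule (a) this is immediate. Under rule (b), multinomial splitting reduces it to the same statements for the two totals. The conditional mean of $K_{\rm low}$ given the samples is
$$d\,z(L)+\big(N(L)-e\,q(L)\big)+(d-e)\big(\hat q(L)-q(L)\big).$$
Before the positive part is taken, the conditional mean of $K_{\rm high}$ is
$$d\,z(H)+\gamma\big(N(H)-eQ\big)+(d-\gamma e)\big(\hat q(H)-Q\big).\tag{14}$$
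In both expressions the last two terms are $O_*(j^2)$. They have mean zero given $\tilde q$, which determines $A_j$ and $\gamma$. The fluctuations around these conditional means are also $O_*(j^2)$. Since $z(H)>0$ whenever $H$ is nonempty, the positive part has an effect only with negligible probability. This proves (13).

*Step 3: The allowances.* Given $\mathcal H_j^-$, the expected number of ratings released in the first $u$ units of block $j$ is $K_{j,k}u/d$ for an active category, and $q_ku$ for an idle one. Summing over blocks and using (13),
$$\mathrm EY_k(T)=z_kT+O(1).\tag{15}$$

The number of edits in block $j$ is at most the sum of its quotas and its genuine arrivals, which is $O_*(j^4)$. Edits made outside $A_{j-1}\cap A_j$ therefore have bounded total expectation.

On $A_{j-1}\cap A_j$, for large $j$, an active category has a reserve of exposure $j^3$. In the notation of Lemma 2, this gives $\hat x_u-q_k=O_*(j^{-3/2})$. Given the quota, $(d-u)\lambda_u$ is binomial with $K_{j,k}$ trials and success probability $(d-u)/d$. Since $d-u\ge j^3$, (13) gives $\lambda_u-z_k=O_*(1/j)$. Both estimates are uniform in $u$. We apply Lemma 2(ii) in three cases.

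- If $z_k<q_k$, the expected forgery rate is negligible. Hence $\mathrm EF_k(T)=O(1)$, and (15) gives $\mathrm ES_k(T)=(q_k-z_k)T+O(1)$.
- If $z_k>q_k$, then likewise $\mathrm ES_k(T)=O(1)$ and $\mathrm EF_k(T)=(z_k-q_k)T+O(1)$.
- Let $z_k=q_k$. If $a\le b$, the category is idle on $A_j$, so both expectations are $O(1)$. If $a>b$, both rates are $O(1/j)$, so both expectations are $o(T)$. In this last situation $b<q_k/p_k<a$, which forces $\rho,\sigma>0$. Both inequalities in (4) are then strict and absorb the $o(T)$ terms.

Summing over $k$ and using (4) proves admissibility.

*Step 4: The divergence.* Let $T$ fall in block $J$, so that $(J-1)^5\le5T$. Let $\delta_j$ be the divergence from $\Pi_z^{\ell_j}$ of the conditional law, given $\mathcal H_{j-1}$, of the output in block $j$. The chain rule and convexity give
$$D_T(q)\le\sum_{j\le J}\mathrm E\,\delta_j.\tag{16}$$

A Poisson quota of mean $z_kd$ produces a Poisson output of intensity $z_k$. Conditioning further on $\mathcal H_j^-$ and applying data processing, we see that an active category contributes at most
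$$z_kd-K_{j,k}\ln(z_kd)+\ln K_{j,k}!,$$
while an idle one contributes $\ell_j\varphi(q_k,z_k)$. By convexity, $\delta_j$ is at most a constant times $j^4+\mathrm E[\sum_kK_{j,k}^2\mid\mathcal H_{j-1}]$. So every $\mathrm E\delta_j$ is finite, and $\delta_j=O_*(j^8)$.

Up to a bounded total in (16), we may thus restrict attention to large $j$ and to the $\mathcal H_{j-1}$-measurable event
$$A_{j-1}\cap A_j\cap\Big\{\sum_k|\hat q_k-q_k|\le j^{-2}\Big\}.$$
If $a>b$, then $\delta_j=0$ on this event.

Let $a\le b$. The categories of $L\cup H$ were active in block $j-1$. By Step 1, $N(L)$ and $N(H)$ are therefore independent Poisson variables given $\mathcal H_{j-1}$. The output is obtained from the two total quotas through a fixed channel. This channel maps independent Poisson totals of means $d\,z(L)$ and $d\,z(H)$ to $\Pi_z^{\ell_j}$, because $z$ is proportional to $p$ on each of $L$ and $H$ and equals $q$ on $M$. So $\delta_j$ is at most the sum of the conditional divergences of the two totals from these Poisson laws. An empty set contributes nothing.

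The total $K_{\rm low}$ is conditionally Poisson, of mean $d\,z(L)+(d-e)(\hat q(L)-q(L))$. By (1), its expected contribution is at most
$$\frac{(d-e)^2\,q(L)}{\tau\,d\,z(L)}=O(j^{-3}).$$

For $K_{\rm high}$ we use Lemma 3. In view of (14), its parameters are
$$\nu=eQ,\qquad\mu=d(Q-\sigma),\qquad v-\mu=(d-\gamma e)(\hat q(H)-Q)=O(\sqrt\mu).$$
On our event, $\gamma=\sqrt{1-\sigma/Q}+O(1/j)$ and $\chi=1+O(1/j)$, with nonrandom constants. The conditional divergence is therefore at most
$$\frac{d\,\big[(1-\sqrt{1-\sigma/Q})^2+O(1/j)\big]}{2(Q-\sigma)}\,\big(\hat q(H)-Q\big)^2+O(j^{-2}).$$
Since $\mathrm E(\hat q(H)-Q)^2=Q/\tau$, the expected contribution is at most
$$C(q)\,\frac d\tau+O(j^{-2})=\frac{5C(q)}j+O(j^{-2}).$$

Substituting in (16) gives $D_T(q)\le5C(q)\ln J+O(1)\le C(q)\ln T+O(1)$. Finally, (2) and (15) yield
$$\mathcal R_T(q)\le\mathrm D\big(P_q^T\,\|\,\Pi^T_{|z|p}\big)=D_T(q)+T\mathcal R(q)+O(1),$$
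which completes the proof of (i).

*Step 5: The converse.* Where $C(q)=0$, the claim follows from Proposition 1(ii) if $a<b$, and from $\mathcal R_T\ge0=\mathcal R$ otherwise.

So let $\sigma>0$ and $a\le b$. Discard the vectors $q$ for which $a=b$, or some $q_k/p_k$ equals $b$, or $\rho>0$ and some $q_k/p_k$ equals $a$. These lie in finitely many hyperplanes. Near any remaining point $q^\circ$, the sets $L$ and $H$ are constant, and $z$ is affine in $q$:
$$z_k=\frac{p_k\,(q(L)+\rho)}{p(L)}\ \ (k\in L),\qquad z_k=q_k\ \ (k\in M),\qquad z_k=\frac{p_k\,(q(H)-\sigma)}{p(H)}\ \ (k\in H).$$

Consider the direction $v$ supported on $H$ with $v_k=q_k^\circ/q^\circ(H)$. Along it, $z$ has the slope $v'$ supported on $H$ with $v_k'=p_k/p(H)$. If $z^\circ$ is the target of $q^\circ$, the ratio in Lemma 4 is
$$\omega^2=\frac{q^\circ(H)}{q^\circ(H)-\sigma}.$$

Fix $\Lambda>1$. Take a ball around $q^\circ$ so small that $q$, $z$ and $\sqrt{Q/(Q-\sigma)}$ stay within a factor $\Lambda$ of their values at $q^\circ$. Apply Lemma 4 to every chord of the ball parallel to $v$. By Fubini's theorem, almost every $q$ in the ball satisfies
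$$\liminf_{T\to\infty}\frac{D_T(q)}{\ln T}\ge\frac12\left(\frac1{\Lambda^2}\sqrt{\frac Q{Q-\sigma}}-1\right)_+^2 .$$
Countably many such balls cover the set under consideration. Letting $\Lambda\downarrow1$ along a sequence, the lower limit is at least $C(q)$ almost everywhere. Proposition 1(ii) now gives (ii). $\blacksquare$

The converse holds unchanged if the overhead $\Delta_T$ is merely $o(\ln T)$.

The theorem has a simple interpretation. A Poisson stream of intensity $Q$ carries Fisher information $1/Q$ per unit of time about $Q$. The target stream, of intensity $Q-\sigma$, would carry $1/(Q-\sigma)$, which is more. Suppression thus asks the mechanism to imitate a stream that is more informative than its own input, and a causal mechanism pays for the shortfall at every time scale. Forgery lowers the Fisher information and incurs no such cost.

### C. Critical-Privacy Region

When $a>b$, Theorem 5 bounds the risk by a constant, however long the stream is observed. A user may want more, namely an output whose law is exactly that of a prescribed population stream. This problem has an exact solution at every horizon.

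**Proposition 6 (Perfect Concealment).** Fix $c>0$. Every universal mechanism with $P_q^T=\Pi_{cp}^T$ for all $q\in\mathcal Q$ and all $T$ satisfies
$$\mathrm EF_k(T)\ge\int_0^T\mathrm E\Big(cp_k-\frac{X_k(u)}u\Big)_+du,\qquad\mathrm ES_k(T)\ge\int_0^T\mathrm E\Big(\frac{X_k(u)}u-cp_k\Big)_+du.$$
One such mechanism attains equality simultaneously for all $k$, $q$ and $T$.

*Proof:* Equality is attained by applying Lemma 2 to each category independently, with $w=0$ and $\lambda\equiv cp_k$.

For the lower bound, fix $0<h\le u$. Let $\Delta X_k$ and $\Delta Y_k$ be the increments over $(u-h,u]$. The count vector $X(u)$ is sufficient for $q$ on $[0,u]$, and it is complete because $\mathcal Q$ is open. By causality and universality, $\mathrm E[\Delta Y_k\mid X(u)]$ does not depend on $q$. Its mean is $cp_kh$ for every $q$, so by completeness it equals $cp_kh$. Moreover, $\mathrm E[\Delta X_k\mid X(u)]=hX_k(u)/u$.

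The number of genuine ratings released in this interval is at most $\min\{\Delta X_k,\Delta Y_k\}$. Its mean is therefore at most $h\,\mathrm E\min\{X_k(u)/u,cp_k\}$. Summing over a partition of $(0,T]$ whose mesh tends to zero,
$$\mathrm E[X_k(T)-S_k(T)]\le\int_0^T\mathrm E\min\{X_k(u)/u,\,cp_k\}\,du.$$
Subtract this from $\mathrm EY_k(T)=cp_kT$ and from $\mathrm EX_k(T)=q_kT$. $\blacksquare$

As $u\to\infty$, the two integrands tend to $(cp_k-q_k)_+$ and $(q_k-cp_k)_+$. Their sums over $k$ respect the allowances precisely when $b\le c\le a$. The critical-privacy region of [2] is thus the long-run limit of the exact costs in Proposition 6.

### D. Pure Strategies and Known Activity

In [2], the choice between the two pure strategies depends on the extreme ratios $q_k/p_k$. Not knowing the profile introduces a further difference between them.

**Corollary 7 (Pure Strategies).**

(i) If $\sigma=0$, the mechanism of Theorem 5 has $\mathcal R_T(q)=T\mathcal R(q)+O(1)$ for every $q$.

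(ii) If $\rho=0<\sigma$, the excess risk of every admissible universal mechanism grows at least logarithmically for almost every $q$ with $a<b$.

*Proof:* Both statements follow from Theorem 5, with Proposition 1(ii) supplying the lower bound in (i) when $a<b$. $\blacksquare$

Note that admissibility permits a bounded expected number of edits of a kind whose allowance is zero.

Our last result shows that the logarithmic term is not caused merely by ignorance of the user's activity. Suppose that $|q|=1$ is known, so that $q$, $\rho$ and $\sigma$ are exactly the quantities of [2]. Theorem 5(i) applies unchanged, and the following lower bound has the same order.

**Corollary 8 (Known Activity).** Let $0<\sigma<1$, and consider a universal mechanism whose overhead is bounded whenever $|q|=1$. For almost every $q$ in the probability simplex with $a<b$ and $M\neq\emptyset$,
$$\liminf_{T\to\infty}\frac{\mathcal R_T(q)-T\mathcal R(q)}{\ln T}\ge\frac12\left(\sqrt{\frac{1/(Q-\sigma)+1/q(M)}{1/Q+1/q(M)}}-1\right)^2>0.$$

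*Proof:* Repeat Step 5 within the simplex. Each hyperplane expressing a tie with $a$ or $b$ has coefficients of both signs, so it meets the simplex in a null set. Keep $v$ and $v'$ as before on $H$, and put $v_k=v_k'=-q^\circ_k/q^\circ(M)$ on $M$. Then $\sum_kv_k=0$, and $\omega^2$ is the ratio under the square root, evaluated at $q^\circ$. $\blacksquare$

### E. Numerical Example

We take the distributions used in [2], namely $q=(0.13,0.44,0.43)$ and $p=(0.38,0.39,0.23)$. Risks are in nats.

| $(\rho,\sigma)$ | $a$ | $b$ | $H$ | $\mathcal R(q)$ | $C(q)$ |
|---|---|---|---|---|---|
| $(0.05,\,0.10)$ | 0.474 | 1.435 | $\{3\}$ | 0.0864 | 0.0100 |
| $(0.10,\,0.20)$ | 0.605 | 1.081 | $\{2,3\}$ | 0.0313 | 0.0097 |
| $(0.30,\,0.30)$ | 1.130 | 0.919 | not defined | 0 | 0 |

In the first row, the risk of the universal mechanism is at most about $0.0864\,T+0.0100\ln T+O(1)$. The second row doubles the suppression allowance, yet $C$ decreases slightly, because suppression is now spread over two categories and $\sigma/Q$ is smaller. The third row lies inside the critical-privacy region, where the risk stays bounded.

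## V. Conclusion

The trade-off of Parra-Arnau, Rebollo-Monedero and Forné can be attained online, without knowledge of the user's profile, and against an attacker who examines the whole released stream. The optimal excess risk is asymptotically $C\ln T$, where $C$ depends only on the fraction of ratings withheld from the categories subject to suppression. The excess is bounded for pure forgery and in the interior of the critical-privacy region. For perfect concealment, one mechanism is exactly optimal for all profiles and all horizons.

These results assume Poisson arrivals and allowances that hold in expectation, up to a bounded overhead. The bounded terms depend on the profile, and we have neither optimized them nor evaluated the mechanism on real data. When the user's activity is known, Corollary 8 establishes the logarithmic order under its hypotheses, but the exact coefficient remains open.
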